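# The error in Padé approximation of the cosine and of Pólya frequency series

Claude

*Autonomous unpublished manuscript*

**Abstract.** An error formula is derived for the Padé approximants of every Pólya frequency series, a class that contains $\mathrm e^z$ and $\cosh\sqrt z$ and so covers the cosine. The formula depends on one complex number, determined by two real equations. Unless the approximant equals the function, the formula is correct in modulus to within a factor 10, for all numerator and denominator degrees and throughout the complex plane. It becomes asymptotically exact, away from two points, when an explicit parameter tends to infinity. It also confines the zeros and poles of the approximant to explicit bands. The proof uses the area theorem for univalent functions and needs no large parameter. For the cosine we obtain a truncation error bound at matrix arguments and, for degrees of comparable size, exact asymptotics in terms of elliptic integrals. In particular, for fixed real $x$ the error of the $[2n,2n]$ approximant is asymptotic to $(-1)^{n+1}\frac12\bigl(\kappa x/(2n+1)\bigr)^{4n+2}$, where $\kappa\approx1.2364$.

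**Keywords:** Padé approximation, matrix cosine, Pólya frequency series, total positivity, strong asymptotics, area theorem

**AMS subject classification:** 41A21, 30C55, 65F60

## 1. Introduction

Higham and Smith [11] compute the cosine of a matrix by combining a Padé approximant with the double angle recurrence. They point out that they know no usable formula or bound for the error of the Padé approximants of the cosine of general degree, and they therefore treat the $[8,8]$ approximant by symbolic computation. Later algorithms bound the error one degree at a time [10], use approximants derived from the exponential [2], or return to Taylor polynomials [1].

The natural setting for the question is the class of *Pólya frequency series*
$$
f(z)=\mathrm e^{\gamma z}\,\frac{\prod_{x_j<0}(1-z/x_j)}{\prod_{x_j>0}(1-z/x_j)},\qquad \gamma\ge0,\quad \sum_j|x_j|^{-1}<\infty, \tag{1.1}
$$
which generate the totally positive sequences. The real numbers $x_j$ are listed with multiplicity. With $z=-x^2$, the class includes $\cos x$, $\sin x/x$ and the normalized Bessel functions of order greater than $-1$.

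Arms and Edrei [3] showed that the Padé tables of nonrational functions (1.1) are normal, and that ray sequences converge on compact sets away from the poles. Denisov and Yattselev [5] study the convergence of related multipoint approximants. Magnus and Wynn [12] give determinantal formulae for the cosine.

The finer theory concerns the size of the error and the position of the zeros and poles when $z$ grows with the degree. Saff and Varga [14] developed it for $\mathrm e^z$, whose approximants are known explicitly; see also Wielonsky [17]. For the cosine it has been developed for the Taylor polynomials [16] but, to our knowledge, not for the diagonal of the Padé table.

This work provides such a theory for the whole class (1.1) and the whole table, with constants that depend on neither the function nor the degrees. We state the result in section 2. For rational $f$ we construct a conformal map (section 3), reduce the Padé equations to a scalar boundary problem (section 4) and bound its solution (section 5). The general case follows by a limit (section 6). We treat the cosine in section 7 and give numerical examples in section 8.

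The phase function below is of the kind familiar from weighted potential theory [9] and Riemann–Hilbert analysis [4]. Those methods give asymptotics for a sequence of problems. To obtain bounds for each individual problem we use instead the area method of Grunsky and Lebedev, along with an argument customarily used to bound Faber polynomials [6, 13].

Throughout, $n,m\ge0$ and $N=n+m+1$. The $[n,m]$ Padé approximant is $r=P/Q$, where $P$ and $Q\ne0$ are real polynomials of degrees at most $n$ and $m$ with $fQ-P=O(z^N)$. **We always assume that $\gamma>0$, or that $f$ has more than $n$ zeros or more than $m$ poles**, since otherwise $r=f$. Counting outwards from the origin, $x_-$ denotes the $(n+1)$st zero of $f$ and $x_+$ the $(m+1)$st pole, with $x_\pm=\pm\infty$ if there is none. We write $\mathbb D$ for the unit disk and $\omega=\mathrm e^{2\pi\mathrm i/3}$.

## 2. The error formula

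The formula depends on a point $a$ defined by two equations. They have the same form as the gap equations of the pairing model of superconductivity [8].

**Lemma 2.1.** There is exactly one $a$ with $\operatorname{Im}a>0$ such that
$$
\gamma|a|+\sum_j\frac{|a|}{|a-x_j|}=N,\qquad
\gamma\operatorname{Re}a+\sum_j\Bigl(\frac{x_j}{|a-x_j|}-\operatorname{sgn}x_j\Bigr)=n-m. \tag{2.1}
$$

*Proof.* Write $a=\rho\mathrm e^{\mathrm i\theta}$ and $c=\cos\theta$, and let
$$
F=\frac\gamma2(\operatorname{Im}a)^2+\sum_j\bigl(|a-x_j|-|x_j|+\operatorname{sgn}(x_j)\operatorname{Re}a\bigr)-N|a|+(n-m)\operatorname{Re}a .
$$
Equations (2.1) say that the derivatives of $F$ in the vertical and angular directions vanish, so their solutions are the critical points of $F$. In the upper half-plane
$$
F_{\rho\rho}=S\sin^2\theta>0,\qquad F_{cc}=-S\rho^2<0,\qquad S=\gamma+\sum_j\frac{x_j^2}{|a-x_j|^3}.
$$
Hence a critical point is a nondegenerate saddle point, and there is at most one.

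By the minimax theorem $F$ has a saddle point $(\rho_*,c_*)$ on $[0,\rho_1]\times[-1,1]$. Since $F\le-\rho+O(\rho^2)$, the saddle value is negative and $\rho_*>0$. We have
$$
F(\rho,-1)=2\sum_{x_j<0}(\rho-|x_j|)_+-(2n+1)\rho,\qquad
F(\rho,1)=2\sum_{x_j>0}(\rho-x_j)_+-(2m+1)\rho .
$$
Our standing assumption makes one of these, or $F(\rho,0)$, positive for large $\rho$. Thus $\rho_*<\rho_1$ if $\rho_1$ is large.

If $c_*=\pm1$, then $\rho_*$ minimizes a piecewise linear function whose slopes are odd integers, so $\pm\rho_*$ is some $x_j$. But then $|a-x_j|=\rho_*\sqrt{2(1\mp c)}$ makes $F(\rho_*,c)$ increase with infinite slope as $c$ leaves $c_*$. This is impossible at a maximum, so the saddle point is interior. $\square$

Define
$$
R(z)=\sqrt{(z-a)(z-\bar a)},\qquad
\sigma(z)=\gamma+\sum_j\frac1{|a-x_j|\,(1-z/x_j)},\qquad
\psi(z)=\int_a^z\frac{R(t)\sigma(t)}{t}\,\mathrm dt. \tag{2.2}
$$
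For $\operatorname{Im}z>0$ each nonzero term of $z\sigma(z)$ has positive imaginary part, so $\sigma(z)\ne0$. In particular,
$$
L=(\operatorname{Im}a)^2\,|\sigma(a)/a|
$$
is positive. By symmetry it suffices to describe $r$ in the upper half-plane.

**Theorem 2.2.** The three arcs issuing from $a$ on which $\psi$ is real divide the upper half-plane into three domains. They are $\Sigma_-$, adjoining $(x_-,0)$; $\Sigma_+$, adjoining $(0,x_+)$; and $\Sigma_\infty$. Cut the half-plane along the arc between $\Sigma_-$ and $\Sigma_\infty$, and take the branch with $R(0)=|a|$. Define $\Theta$ by
$$
\mathrm i\,\mathrm e^{\psi}\,\Theta=
\begin{cases}
1-r/f&\text{in }\Sigma_-,\\
f/r-1&\text{in }\Sigma_+,\\
f/r&\text{in }\Sigma_\infty.
\end{cases} \tag{2.3}
$$
Then $\Theta$ is positive on the real axis, and in all three domains, up to their boundaries,
$$
\frac1{10}\le|\Theta(z)|\le10 \tag{2.4}
$$
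and
$$
|\Theta(z)-1|\le C_0\,L^{-1/12}\Bigl|\frac{z-\bar a}{z-a}\Bigr|^{1/8}, \tag{2.5}
$$
where $C_0$ is an absolute constant.

On the real axis no integration is needed. Put $\theta=\arg(a-x)$, $\theta_0=\arg a$ and $\theta_j=\arg(a-x_j)$. We will see that for $x_-<x<x_+$,
$$
|\mathrm e^{\psi(x)}|=\mathrm e^{\gamma|a-x|}\Bigl|\tan\frac{\theta-\theta_0}2\Bigr|^N\Bigl(\tan\frac\theta2\Bigr)^{m-n}
\prod_j\Bigl(\tan\frac\theta2\Bigr)^{-\operatorname{sgn}x_j}\Bigl|\cot\frac{\theta-\theta_j}2\Bigr|, \tag{2.6}
$$
and that $\mathrm i\mathrm e^{\psi(x)}$ has sign $(-1)^m$ for small $x>0$.

**Corollary 2.3.** We have $f(z)-r(z)=(-1)^m\Theta(0)\,C_{nm}z^N+O(z^{N+1})$, where $1/10\le\Theta(0)\le10$ and
$$
C_{nm}=\frac{\mathrm e^{\gamma|a|}}{|a|^N}\cos^{2n+1}\frac{\theta_0}2\,\sin^{2m+1}\frac{\theta_0}2\,
\prod_j\Bigl(\tan\frac{\theta_0}2\Bigr)^{-\operatorname{sgn}x_j}\Bigl|\cot\frac{\theta_0-\theta_j}2\Bigr|. \tag{2.7}
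$$
In the open upper half-plane, all poles of $r$ lie in $\Sigma_+$, all zeros lie in $\Sigma_-$, and both satisfy $|\operatorname{Re}\psi|\le\log10$.

*Proof.* Let $x\to0$ in (2.6). For the last statement, (2.3) and (2.4) allow a pole only in $\Sigma_+$ and a zero only in $\Sigma_-$, and at either $|\mathrm e^\psi\Theta|=1$. $\square$

For $f=\mathrm e^z$ we find $|a|=N$, $\operatorname{Re}a=n-m$ and $L=(2n+1)(2m+1)/N$, and $\operatorname{Re}\psi=0$ gives the curves of Saff and Varga. Taking $n=m=0$ gives $\Theta(0)=2/\mathrm e$, so the constant 10 cannot be reduced below $\mathrm e/2$. We have not tried to optimize it or the exponents in (2.5).

## 3. A conformal map

In sections 3–5 we assume that $f=f_1/f_2$ is rational and *balanced*, meaning that
$$
\deg f_1-n=\deg f_2-m\ge1 .
$$
Put $\nu=\deg f_1+m=\deg f_2+n$. We introduce the variable $\zeta$ by
$$
\zeta^2=\frac{z-a}{z-\bar a},\qquad R(z)=(\bar a-z)\zeta .
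$$
The disk $|\zeta|<1$ covers the upper half-plane twice. A real $x$, with $R(x)=|a-x|$, corresponds to $\zeta(x)=\mathrm e^{\mathrm i\arg(a-x)}$. Write $\zeta_0$, $\zeta_j$, $\zeta_\pm$ for the images of $0$, $x_j$, $x_\pm$, and let
$$
G(\zeta)=(1-\zeta/\zeta_0)^N\prod_j(1+\zeta/\zeta_j),\qquad B(\zeta)=\frac{G(\zeta)}{G(-\zeta)}.
$$
The degree of $G$ is $2\nu+1$.

We first show that $\log B=\psi$. Give the point $x=0$ the weight $k_x=N$ and each $x=x_j$ the weight $k_x=-1$. Differentiation gives
$$
\frac{\mathrm d}{\mathrm dz}\log B=\frac1{R(z)}\sum_x\frac{k_xR(x)}{z-x}.
$$
For balanced $f$, equations (2.1) read $\sum k_x/R(x)=\sum k_xx/R(x)=0$. Since $R(z)^2-R(x)^2=(z-x)(z+x-2\operatorname{Re}a)$, it follows that
$$
\frac{\mathrm d}{\mathrm dz}\log B=R(z)\sum_x\frac{k_x}{R(x)(z-x)}=\frac{R(z)\sigma(z)}z .
$$
As $B(0)=1$, we have $B=\mathrm e^\psi$, which gives (2.6). Also, the only critical point of $B$ in $\mathbb D$ is the origin, where $|\psi|\sim\frac83L|\zeta|^3$.

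The argument of $(1-\mathrm e^{\mathrm it})/(1+\mathrm e^{\mathrm it})$ is $-\frac\pi2\operatorname{sgn}\sin t$. Summing over the factors of $B$, we find at $\zeta(x)$
$$
\operatorname{Im}\psi=
\begin{cases}
\phantom{-}\pi\bigl(n+\frac12-\#\{j:x<x_j<0\}\bigr),&x<0,\\[2pt]
-\pi\bigl(m+\frac12-\#\{j:0<x_j<x\}\bigr),&x>0.
\end{cases} \tag{3.1}
$$
Since $\psi$ is odd in $\zeta$, this shows that $B$ is imaginary on the whole unit circle. It also shows that $\operatorname{Im}\psi$ changes sign at exactly six points, which in counterclockwise order are
$$
\zeta_0,\quad\zeta_+,\quad-\zeta_-,\quad-\zeta_0,\quad-\zeta_+,\quad\zeta_-. \tag{3.2}
$$

**Lemma 3.1.** Let $\Omega$ be the component of $\{\operatorname{Re}B>0\}$ containing $0$. Then $\Omega\subset\mathbb D$, and there is an odd conformal map $g$ of $\mathbb D$ onto $\Omega$, continuous on $\overline{\mathbb D}$, with
$$
B(g(\varphi))=\frac{1-\varphi^3}{1+\varphi^3},\qquad \lambda:=|g'(0)|=(4L/3)^{-1/3}. \tag{3.3}
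$$
The points $g(\mathrm e^{\mathrm i\pi l/3})$, $l=0,\dots,5$, are the points (3.2), in that order.

*Proof.* Since $B$ is imaginary on the circle, $\Omega\subset\mathbb D$. The map $(1-B)/(1+B)$ from $\Omega$ to $\mathbb D$ is proper. Its only critical point is $0$, where it has a triple zero. It therefore restricts to a connected finite covering of the punctured disk, and so equals $\varphi^3$ for a conformal map $\varphi$ of $\Omega$ onto $\mathbb D$. Let $g=\varphi^{-1}$. It is odd because $B(-\zeta)=1/B(\zeta)$, and it extends continuously because $\partial\Omega$ is a finite union of analytic arcs.

On each of the six *rays* $g([0,1)\mathrm e^{\mathrm i\pi l/3})$ the function $\psi$ is real and tends to $\pm\infty$. The ray thus ends at a zero or pole $\xi$ of $B$. Near $\xi$ in $\mathbb D$, $\psi$ is a real multiple of the logarithm of a conformal map. Hence $\psi$ is injective there, and the limit values of $\operatorname{Im}\psi$ lie between its two adjacent boundary values. So $\xi$ is one of the points (3.2), and no two rays end at the same point. Rotating $\varphi$ by a power of $\omega$ makes $g(1)=\zeta_0$, and the cyclic order gives the rest. $\square$

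The six rays cut $\mathbb D$ into six sectors. Those starting with $\arg\varphi$ in $(-\pi/3,0)$, $(0,\pi/3)$ and $(\pi/3,2\pi/3)$ correspond to $\Sigma_-$, $\Sigma_+$ and $\Sigma_\infty$, with the branch specified in theorem 2.2.

## 4. A scalar boundary problem

Let
$$
y_1=\frac{f_1Q}{(z-\bar a)^\nu},\qquad y_2=-\frac{f_2P}{(z-\bar a)^\nu},\qquad y_0=-y_1-y_2 .
$$
These are even polynomials in $\zeta$ of degree at most $2\nu$.

Cut the sphere along the rays $\arg\varphi=\pi/3,\pi,5\pi/3$ and their reflections in the unit circle. This leaves three domains $\Lambda_0,\Lambda_1,\Lambda_2$, where $\Lambda_k$ contains the ray $\arg\varphi=2\pi k/3$. By (3.2), the zeros of $G$ are distributed as follows: $\zeta_0$ lies in $\Lambda_0$, the $-\zeta_j$ with $x_j<0$ lie in $\Lambda_1$, and the $-\zeta_j$ with $x_j>0$ lie in $\Lambda_2$. In each case $y_k$ vanishes at them to at least the same order. Therefore
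$$
\Phi(\zeta)=(-1)^k\,\zeta^{1/2}\,\frac{y_k(\zeta)}{G(\zeta)},\qquad\zeta\in\Lambda_k,
$$
is analytic in each $\Lambda_k$. Here the square root is cut between $\Lambda_2$ and $\Lambda_0$.

Each cut meets the circle at a point where the third $y_k$ vanishes, so $\Phi$ is continuous at these three points. On the circle, $y_k/\zeta^\nu$ is real and $G/\zeta^{\nu+1/2}$ has constant argument modulo $\pi$. After multiplying the $y_k$ by a common constant we may thus assume that $\Phi(1/\bar\zeta)=\overline{\Phi(\zeta)}$.

Let $\mathcal E$ be the complement in the sphere of $\Omega$ and its reflection. Then $\Phi$ is continuous on $\mathcal E$ and analytic in its interior.

For $\zeta$ in the sectors corresponding to $\Sigma_-,\Sigma_+,\Sigma_\infty$, the pair $(\zeta,-\zeta)$ lies in $\Lambda_0\times\Lambda_1$, $\Lambda_0\times\Lambda_2$, $\Lambda_1\times\Lambda_2$, respectively, and $(-\zeta)^{1/2}=\mathrm i\zeta^{1/2}$. The right-hand sides of (2.3) are $-y_0/y_1$, $y_0/y_2$ and $-y_1/y_2$. Hence in all three cases
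$$
\Theta=\Phi(\zeta)/\Phi(-\zeta). \tag{4.1}
$$

It remains to show that $\Phi$ is nearly constant. Its jumps all lie in $\Omega$ and its reflection, and in the variable $\varphi$ they have a form that does not depend on $f$, $n$ or $m$. For $|\arg\eta|\le\pi/3$ put
$$
p(\eta)=\eta^{1/2}\,\frac{1-\eta^2}{1-\eta^3},\qquad q(\eta)=(\eta+\eta^{-1})\,p(\eta),
$$
and let $\eta_k=\omega^{-k}\varphi$.

**Lemma 4.1.** There are functions $X$ (even) and $Y$ (odd), analytic in $\mathbb D$ and continuous on $\overline{\mathbb D}$, such that
$$
\Phi(g(\varphi))=p(\eta_k)\,v_k(\varphi)\quad\text{for }|\arg\eta_k|<\pi/3,\qquad v_k=X+(\eta_k+\eta_k^{-1})Y. \tag{4.2}
$$

*Proof.* By (3.3), the functions $u_k=(\zeta/\varphi)^{1/2}(1-\varphi^3)y_k/G$, with $\zeta=g(\varphi)$, are even and analytic in $\mathbb D$. Their sum is zero. Put $v_k=\omega^{2k}u_k/(1-\eta_k^2)$. Then the first formula in (4.2) holds, and
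$$
\sum_{k=0}^2\omega^k(1-\eta_k^2)v_k=0. \tag{4.3}
$$
For each $\varphi$ the solutions of (4.3) are spanned by the vectors $(1)_k$ and $(\omega^k+\omega^{-k}\varphi^2)_k$. This gives the second formula, with $X=\frac13\sum v_k$ and $Y=\frac13\varphi\sum\omega^{-k}v_k$.

The first formula and evenness show that $v_k$ is continuous up to the circle in the closed sectors $|\arg(\pm\eta_k)|\le\pi/3$. In each remaining sector the other two functions are continuous and $1-\eta_k^2\ne0$, so (4.3) gives continuity there too. $\square$

On the unit circle we extend $p$ and $q$ from $\varphi=\mathrm e^{\mathrm it}$, $|t|\le\pi/3$, with period $2\pi/3$ in $t$. The boundary function $W=\Phi\circ g$ then satisfies
$$
W=pX+qY. \tag{4.4}
$$

## 5. Error analysis

We bound the positive Fourier coefficients of $W$ in terms of the negative ones by the area theorem, and the negative ones in terms of the positive ones by (4.4). Subscripts $j$ and $l$ on functions on the circle denote Fourier coefficients, and $\|\cdot\|$ is the normalized $L^2$ norm.

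### 5.1. The area theorem

Given $w_1,\dots,w_M$, there is a unique Laurent polynomial $\Psi(\zeta)$, real on the unit circle, such that
$$
\Psi(g(\varphi))=\sum_{j=1}^Mw_j\varphi^{-j}+\sum_{j\ge0}b_j\varphi^j,\qquad\operatorname{Re}b_0=0 .
$$
Its negative powers are found from a triangular system and its positive powers by symmetry. Put
$$
\varepsilon=1.052\sum_j|w_j|+\Bigl(\log(10M+1)\sum_jj|w_j|^2\Bigr)^{1/2}.
$$
Let $\varepsilon'\le\varepsilon$ be the same expression with the sums restricted to even $j$ and the logarithm halved. Let $\rho^2=10M/(10M+1)$, and let $\mathcal A_M\supset\mathcal E$ be the region between the curve $g(\rho\,\partial\mathbb D)$ and its reflection.

**Lemma 5.1.** We have $\sum j|b_j|^2\le\sum j|w_j|^2$ and $|b_0|\le\varepsilon'$. On $\mathcal A_M$,
$$
|\operatorname{Re}\Psi|\le\varepsilon,\qquad|\Psi+c|\le|b_0+c|+\varepsilon\quad(c\in\mathbb R).
$$

*Proof.* Integrate $|\Psi'|^2$ over the region between $g(t\,\partial\mathbb D)$ and the unit circle, using Green's formula. The circle contributes nothing, because $\Psi$ is real there. The result is
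$$
\pi\sum j|w_j|^2t^{-2j}-\pi\sum j|b_j|^2t^{2j}\ge0,
$$
and letting $t\to1$ gives the first claim.

Since $\rho^{-M}\le\mathrm e^{1/20}<1.052$, the Cauchy–Schwarz inequality now gives $|\Psi-b_0|\le\varepsilon$ on the inner boundary of $\mathcal A_M$. By symmetry $|\Psi-\bar b_0|\le\varepsilon$ on the outer boundary. The maximum principle gives the bounds on $\mathcal A_M$.

As $g$ is odd, the even part of $\Psi$ is the Laurent polynomial belonging to the $w_j$ with $j$ even, and it has the same $b_0$. Its values on the two boundary curves lie within $\varepsilon'$ of $b_0$ and $\bar b_0$. If $|b_0|>\varepsilon'$, both disks miss the real axis. By the argument principle the even part then takes no real value in $\mathcal A_M$, although it is real on the circle. $\square$

### 5.2. The coefficients of $p$ and $q$

For $|t|\le\pi/3$ let $u=2\cos(t/2)\in[\sqrt3,2]$. Then $p=u/(u^2-1)$ and $q=u-p$, so
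$$
\frac23\le p\le\frac{\sqrt3}2,\qquad\frac{3\sqrt3}2\le2p+q\le\frac83 . \tag{5.1}
$$
Direct integration gives
$$
p_0=\frac{\sqrt3}\pi\log(2+\sqrt3)=0.72607\ldots,\qquad q_0=\frac6\pi-p_0=1.18378\ldots.
$$
The coefficients are even in $j$ and vanish unless $3\mid j$. For $j=3k>0$, moving the path of integration from the arc to the radii $\arg\eta=\pm\pi/3$ gives
$$
p_j=\frac{3(-1)^k}{2\pi}\int_0^1s^{j-1/2}\frac{1-s^2}{1+s^3}\,\mathrm ds,\qquad
q_j=\frac{3(-1)^{k+1}}{2\pi}\int_0^1s^{j-3/2}\frac{1-s^4}{1+s^3}\,\mathrm ds .
$$
The first formula also holds for $j=0$. Thus $p_0+|p_3|=12/(5\pi)$, and $|p_3|<0.0379$. The two fractions in the integrands are at most $(1-s)/s$ and $2(1-s)$. Hence for $j>0$,
$$
2|p_j|,\ |q_j|\le c_j,\qquad c_j=\frac{3}{\pi(j^2-1/4)}\ \text{ if }3\mid j,\qquad c_j=0\ \text{ otherwise}.
$$
We have $c_{3k}\le0.11/k^2$ for all $k$, and $c_{3k}\le0.107/k^2$ for $k\ge2$. Summing over $j>0$,
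$$
\begin{gathered}
\sum|p_j|\le0.073,\qquad\sum j|p_j|^2\le0.078^2,\qquad\sum|p_j|^2\le0.041^2,\\
\sum_{j\text{ even}}|p_j|\le0.023,\qquad\sum_{j\text{ even}}j|p_j|^2\le0.036^2,\qquad2\sum_{j\text{ even}}|q_j|\le0.089 .
\end{gathered} \tag{5.2}
$$

### 5.3. The coefficients of $W$

Let $h=\frac12(X-X(0))+Y$, with even and odd parts $h^{\rm e}$ and $h^{\rm o}$. Then (4.4) becomes
$$
W=X(0)p+V,\qquad V=2ph^{\rm e}+qh^{\rm o},
$$
and
$$
|V_{-j}|\le\sum_{l\ge1}c_{j+l}|h_l|\qquad(j\ge0). \tag{5.3}
$$
In particular, $W_{-j}=O(j^{-3/2})$.

Split the coefficients $W_{-j}$ into the blocks $1\le j\le100$ and $100^{k-1}<j\le100^k$, $k\ge2$. Let $\Psi^{(k)}$, $b_0^{(k)}$, $\varepsilon_k$, $\varepsilon'_k$ be the objects that section 5.1 attaches to the $k$th block. Since $|\Psi^{(k)}|\le2\varepsilon_k$ on $\mathcal E$, the series $\sum\Psi^{(k)}$ converges uniformly there.

The difference $\Phi-\sum\Psi^{(k)}$, composed with $g$, has no negative Fourier coefficients. It therefore extends continuously to $\overline\Omega$ and analytically to $\Omega$, and likewise to the reflection of $\Omega$. The extension is continuous on the sphere and analytic off finitely many analytic arcs, so it is constant. Thus
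$$
\Phi=\operatorname{Re}W_0+\sum_k\Psi^{(k)}\ \text{ on }\mathcal E,\qquad \mathrm i\operatorname{Im}W_0=\sum_kb_0^{(k)}. \tag{5.4}
$$
Applying lemma 5.1 to the partial sums and passing to the limit,
$$
\sum_{j>0}j|W_j|^2\le d^2:=\sum_{j>0}j|W_{-j}|^2. \tag{5.5}
$$

We now bound $h$ in terms of $d$. The quantity $\operatorname{Re}\langle V,h\rangle$ is the mean of
$$
2p|h^{\rm e}|^2+q|h^{\rm o}|^2+(2p+q)\operatorname{Re}\bigl(h^{\rm e}\overline{h^{\rm o}}\bigr).
$$
In the second term $q$ may be replaced by $\frac12(q(\varphi)+q(-\varphi))$, which is at least $q_0-0.089>1.094$. In the third we may subtract a constant from $2p+q$, leaving a factor of modulus at most $0.035$ by (5.1). Hence $\operatorname{Re}\langle V,h\rangle\ge1.07\|h\|^2$. Since $h$ has only positive frequencies, (5.2) and (5.5) give
$$
1.07\|h\|\le d+0.041|X(0)|. \tag{5.6}
$$

Conversely, the matrix $(\sqrt j\,c_{j+l})_{j,l\ge1}$ splits into three blocks according to $j$ modulo 3. Each has squared Frobenius norm at most $\sum_kc_{3k}^2\,k(3k+1)/2<0.2^2$. So (5.2) and (5.3) give
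$$
d\le0.078|X(0)|+0.2\|h\|. \tag{5.7}
$$

If $X(0)=0$, then (5.6) and (5.7) force $X=Y=0$, contradicting $Q\neq0$. We may therefore multiply $\Phi$ by a real constant to make $|X(0)|=1$. Then
$$
\|h\|\le0.137,\qquad d\le0.106,\qquad\Bigl(\sum_{j>0\text{ even}}j|W_{-j}|^2\Bigr)^{1/2}\le0.036+0.2\|h\|\le0.064 .
$$
For $3(k-1)<l\le3k$ we have $\sum_{j\ge l}c_j\le1/(3\pi(k-\frac12))$, and the squares of these bounds sum over $l$ to $1/6$. By (5.3),
$$
\sum_{j\ge0}|V_{-j}|\le\|h\|/\sqrt6\le0.056 .
$$
Finally, for $j>100$,
$$
|W_{-j}|\le\frac{c_j}2+\|h\|\Bigl(\sum_{l>j}c_l^2\Bigr)^{1/2}\le(0.048+0.046)j^{-3/2}\le0.1\,j^{-3/2}. \tag{5.8}
$$

### 5.4. The factor 10

By (5.8), the square root terms in $\varepsilon_2,\varepsilon_3,\dots$ total at most
$$
\sum_{k\ge2}10^{-k}\sqrt{\log(10^{2k+1}+1)}<0.04,
$$
and $\sum_{j>100}|W_{-j}|\le0.02$. Since $\sqrt{\log1001}<2.629$, we obtain
$$
\begin{aligned}
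|V_0|+\sum_{k\ge1}\varepsilon_k&\le1.052(0.073+0.056)+0.106\cdot2.629+0.04<0.455,\\
|V_0|+\sum_{k\ge1}\varepsilon'_k&\le1.052(0.023+0.056)+0.064\cdot1.859+0.04<0.25,\\
\sum_{k\ge2}\varepsilon_k&\le1.052\cdot0.02+0.04<0.062 .
\end{aligned}
$$
Now $W_0=p_0X(0)+V_0$, so (5.4) gives $|\operatorname{Im}p_0X(0)|\le0.25$. Changing the sign of $\Phi$ if necessary, we have $\operatorname{Re}p_0X(0)\ge0.681$. Lemma 5.1 and (5.4) then give, on $\mathcal E$,
$$
\operatorname{Re}\Phi\ge0.681-0.455=0.226,\qquad
|\Phi|\le|W_0|+\varepsilon_1+3\sum_{k\ge2}\varepsilon_k\le1.31 . \tag{5.9}
$$
With (4.1), this proves (2.4) for $\zeta\in\mathcal E$. It also shows that $\Theta>0$ on the real axis.

For $\zeta\in\Omega$ we use (4.2). On the arcs $|\arg(\pm\eta_k)|\le\pi/3$ of the circle, each value of $v_k$ is a value of $W/p$. On the remaining arcs the real number $\eta_k+\eta_k^{-1}$ lies between the corresponding numbers for the other two indices. There $v_k$ is a convex combination of two values of $W/p$. By (5.1), (5.9) and the maximum principle,
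$$
\operatorname{Re}v_k\ge0.226\cdot\frac2{\sqrt3},\qquad|v_k|\le1.31\cdot\frac32\qquad\text{in }\mathbb D. \tag{5.10}
$$

The remaining factor in $\Phi(\zeta)/\Phi(-\zeta)$ is $p(\eta)/p(\mathrm e^{-\mathrm i\pi/3}\eta)$ or its reciprocal, where $|\eta|\le1$ and $0\le\arg\eta\le\pi/3$. This function is analytic and has no zeros in that sector. On the arc its squared modulus lies in $[16/27,27/16]$, by (5.1). For $\eta\in(0,1]$ its squared modulus is
$$
1-\frac{3s+5}{(s+1)^3}\in[16/27,1],\qquad s=\eta+\eta^{-1},
$$
and on the other radius it is the reciprocal of this. The bounds for the arc therefore hold throughout the sector. Altogether
$$
|\Theta|^{\pm1}\le\frac{1.31}{0.226}\cdot\frac{27}{16}<10 .
$$

### 5.5. Large $L$

Let $0<|\zeta|\le1$ and $\delta=\lambda/|\zeta|$. We show that
$$
\Phi(\zeta)-\Phi(1)=O(\delta^{1/4}), \tag{5.11}
$$
where all implied constants are absolute. Since $\Phi$ is bounded, we may assume that $\delta$ is small.

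Let $M=\lfloor\delta^{-2/3}\rfloor$, and let $\Psi$ be $\operatorname{Re}W_0$ plus the Laurent polynomial belonging to $W_{-1},\dots,W_{-M}$. Repeating the derivation of (5.4) with the blocks $2^kM<j\le2^{k+1}M$, and using (5.8), gives
$$
\Phi-\Psi=O\bigl(\sqrt{M^{-1}\log M}\bigr)\quad\text{on }\mathcal E. \tag{5.12}
$$
The growth theorem for odd univalent functions [6] states that $|g(\varphi)|\le\lambda|\varphi|/(1-|\varphi|^2)$. Hence $\mathcal A_M$ contains the annulus with radii $(11M\lambda)^{\pm1}$, and $\Psi=O(\sqrt{\log M})$ there. Cauchy's estimates for the Laurent coefficients give
$$
\Psi(\zeta)-\Psi(1)=O\bigl(M\delta\sqrt{\log M}\bigr).
$$
This proves (5.11) for $\zeta\in\mathcal E$.

If $\zeta=g(\varphi)$, the growth theorem gives $1-|\varphi|\le\delta$. The functions $p$ and $q$ are Lipschitz near the circle, and $X$ and $Y$ are bounded by (5.10). So the Poisson integral of $W$ at $\varphi$ is $\Phi(\zeta)+O(\delta\log\delta^{-1})$. The Poisson integral of $\Psi\circ g$ is $\Psi(\zeta)+O(M\delta)$, because only the $M$ negative powers are altered. The two integrals differ by at most the bound in (5.12), and (5.11) follows again.

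Since $\Phi(1)\ge0.226$, equations (4.1) and (5.11) give $\Theta=1+O(\delta^{1/4})$ for small $\delta$. For other $\delta$ this follows from (2.4). In view of (3.3), this is (2.5), and theorem 2.2 is proved for balanced $f$.

## 6. Passage to the limit

Let $f$ be any function (1.1) satisfying the standing assumption. We form balanced functions $f^{(l)}\to f$ as follows. Keep the $x_j$ with $|x_j|\le l$ and replace $\mathrm e^{\gamma z}$ by $(1+\gamma z/l)^l$. Then add enough further zeros and poles, with reciprocal moduli summing to less than $1/l$.

Associate with $f$ the measure $\mu$ that has mass $\gamma$ at $0$ and mass $1/|x_j|$ at $1/x_j$. Then $\mu^{(l)}\to\mu$ weakly, on a common compact support. The part of $F$ that depends on $f$, and the function $\sigma$, are respectively
$$
\int\frac{(\operatorname{Im}a)^2\,\mathrm d\mu(s)}{|1-sa|+1-s\operatorname{Re}a},\qquad
\int\frac{\mathrm d\mu(s)}{|1-sa|\,(1-sz)} .
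$$
So $F^{(l)}\to F$ locally uniformly with all derivatives. As the critical point is nondegenerate, $a^{(l)}\to a$.

It follows that $L^{(l)}\to L$, and that $\psi^{(l)}\to\psi$ locally uniformly in $|\zeta|<1$ and near the images of real points other than $0$ and the $x_j$. Formula (3.1) passes to the limit. So does (2.6), because the logarithm of its $j$th factor is $|a-x|/|x_j|+O(x_j^{-2})$ for large $|x_j|$.

Normalize the coefficient vectors of $(P^{(l)},Q^{(l)})$. Along a subsequence they converge to a nontrivial solution of the Padé equations for $f$, so $r^{(l)}\to r$ off a finite set. Along a further subsequence $g^{(l)}$ converges to an odd univalent map $g:\mathbb D\to\mathbb D$ with
$$
\psi\circ g=\log\frac{1-\varphi^3}{1+\varphi^3}.
$$
Its six rays leave every compact subset of $\mathbb D$, because $|\psi|\to\infty$ along them. They therefore cut $\mathbb D$ into six sectors.

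Join a point of one sector, within that sector, to a point $g(\varphi)$ with $\varphi$ small. Near this path the $\psi^{(l)}$ are uniformly bounded. The rays of $g^{(l)}$ could thus approach the path only for $\varphi$ in a fixed compact set, on which $g^{(l)}\to g$ uniformly. So for large $l$ a neighbourhood of the point lies in the corresponding sector for $f^{(l)}$. Hence (2.3)–(2.5) pass to the limit, as does the positivity of $\Theta$ on the real axis.

Finally, (3.1) shows that $\operatorname{Im}\psi^{(l)}$ is bounded away from zero in a fixed half-neighbourhood of each real $x$ other than $0$ and the $x_j$. No ray enters it, so the limiting domains adjoin the stated intervals. This completes the proof of theorem 2.2. $\square$

## 7. The cosine

Take $f(z)=\cosh\sqrt z$, so that $\gamma=0$ and $x_j=-\pi^2(j-\frac12)^2$. The $[2n,2m]$ Padé approximant of $\cos x$ is $r_{2n,2m}(x)=r(-x^2)$. By theorem 2.2, for **all** $n,m\ge0$ and all real $x$ with $|x|\le\pi(n+\frac12)$,
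$$
\tfrac1{10}H(-x^2)\le|\cos x-r_{2n,2m}(x)|\le10H(-x^2),\qquad H=|f\mathrm e^\psi|, \tag{7.1}
$$
with $|\mathrm e^\psi|$ given by (2.6). This answers the question raised in [11].

For matrix arguments, continue $\mathrm e^\psi$ from the origin to the disk $|z|<|a|$. By (2.2) it is meromorphic there, with poles only at the $x_j$.

**Corollary 7.1.** Let $0<t<|a|$ and suppose that $\beta=\max_{|z|=t}|\mathrm e^{\psi(z)}|<1/10$. Then for every square matrix $A$ with $\|A^2\|_2\le t$,
$$
\|\cos(A)-r_{2n,2m}(A)\|_2\le\frac{10}{1-10\beta}\max_{|z|=t}H(z).
$$

*Proof.* On the two arcs bounding $\Sigma_\infty$, approached from $\Sigma_\pm$, we have $|\mathrm e^\psi|\ge1$. The upper semicircle $|z|=t$ starts in $\Sigma_+$ and so never meets them. Hence $\Sigma_\infty$ lies outside the half-disk.

A pole of $r$ in the closed half-disk would lie in $\overline{\Sigma_+}$ and satisfy $|\mathrm e^\psi|\ge1/10>\beta$. By the maximum principle its component in $\{|\mathrm e^\psi|>\beta\}$ would contain a pole of $\mathrm e^\psi$, and so reach the negative axis. But $|\mathrm e^\psi|\le\beta$ on the circle. The same bound holds on $[0,t]$ and on the part inside the disk of the arc between $\Sigma_-$ and $\Sigma_+$, along both of which $|\mathrm e^\psi|$ is monotone. So there is no such pole.

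By (2.3) and (2.4), $|f-r|\le10H/(1-10\beta)$ on the circle. Von Neumann's inequality, applied to $-A^2$, completes the proof. $\square$

When $n$ and $m$ are both large, the formula can be evaluated. Let $K$ and $E$ be the complete elliptic integrals of modulus $k$, and let $k'=\sqrt{1-k^2}$. The ratio $E/K$ decreases from 1 to 0, so we may define $k$, $\tau$ and $D$ by
$$
\frac EK=\frac{n+1/2}N,\qquad\tau=\frac{\pi N}K,\qquad D(s)=\sqrt{(1+s^2)^2-4k^2s^2}.
$$

**Theorem 7.2.** Let $n\to\infty$ with $m/n$ in a compact subset of $(0,\infty)$. Uniformly for real $x$ with $|x|\le\pi(n+\frac12)$,
$$
\cos x-r_{2n,2m}(x)=\frac{(-1)^{n+1}}2\,k^{2m+1}k'^{\,2n+1}\Bigl(\frac{\mathrm ex}\tau\Bigr)^{2N}\mathrm e^{-U(|x|/\tau)}\bigl(1+O(N^{-1/12})\bigr), \tag{7.2}
$$
where
$$
U(s)=2\int_0^s(s-u)\Bigl[\frac N{u^2}\Bigl(\frac1{D(u)}-1\Bigr)+\frac{n-m}{D(u)}\Bigr]\mathrm du .
$$

*Proof.* Write $k=\sin(\alpha/2)$, so that $D(s)=|\mathrm e^{\mathrm i\alpha}+s^2|$. Write $x_j=-\tau^2s_j^2$, where $s_j=\pi(j-\frac12)/\tau$. If $w$ is even, analytic in a strip about the real axis and $O((1+|s|^2)^{-1})$ there, then Poisson summation [15] gives
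$$
\sum_{j\ge1}w(s_j)=\frac\tau\pi\int_0^\infty w(s)\,\mathrm ds+O(\mathrm e^{-cN}) \tag{7.3}
$$
for some $c>0$.

*The point $a$.* The substitution $s=\tan(v/2)$ gives $\int_0^\infty D^{-1}\mathrm ds=K$ and $\int_0^\infty D(1+s^2)^{-2}\mathrm ds=E$. Differentiating $sD/(1+s^2)$ then gives $\int_0^\infty(1-s^2/D)\,\mathrm ds=2E-K$. Hence $\tau^2\mathrm e^{\mathrm i\alpha}$ solves (2.1) when the sums are replaced by integrals. This solution is nondegenerate, as in lemma 2.1. The inverse function theorem and uniqueness give
$$
a=\tau^2\mathrm e^{\mathrm i\alpha}\bigl(1+O(\mathrm e^{-cN})\bigr).
$$
We omit exponentially small errors from now on. Since $|a\sigma(a)|\ge\operatorname{Im}(a\sigma(a))$,
$$
L\ge\frac{(\operatorname{Im}a)^3}{|a|^2}\sum_j\frac{x_j^2}{|a-x_j|^3}\ge cN .
$$
So $\Theta=1+O(N^{-1/12})$ on the real axis, and it remains to evaluate $H$.

*The constant.* The $j$th factor in (2.7) is $T(s_j)$, where
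$$
T(s)=\frac{D(s)+1+s^2\cos\alpha}{s^2(1+\cos\alpha)},\qquad\frac{sT'(s)}{T(s)}=-\frac2{D(s)} .
$$
Integration by parts gives $\int_0^\infty\log T\,\mathrm ds=2K$. Apply (7.3) to $\log T-\log(1+s^{-2})$, using $\prod_j(1+s_j^{-2})=\cosh\tau$ and $\int_0^\infty\log(1+s^{-2})\,\mathrm ds=\pi$. The product in (2.7) becomes $\mathrm e^{2N-\tau}\cosh\tau$, whence
$$
C_{nm}=\tfrac12k^{2m+1}k'^{\,2n+1}(\mathrm e/\tau)^{2N}.
$$

*The dependence on $x$.* For real $z>x_-$, logarithmic differentiation of (2.6) gives
$$
\frac{H'(z)}{H(z)}=\frac1{R(z)}\Bigl[\frac{N|a|}z+m-n+\sum_j\Bigl(1+\frac{z+x_j-2\operatorname{Re}a}{R(z)+R(x_j)}\Bigr)\Bigr].
$$
Formula (7.3) applies to this sum, uniformly for bounded real $z/\tau^2$. The resulting expression is analytic along the real axis apart from the pole $N/z$. We may therefore identify it for $z=\tau^2t^2>0$.

For such $z$ we use (2.1) to rearrange the expression, term by term, as $f'/f+R\sigma/z$. With integrals in place of sums this reads
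$$
\frac{\mathrm d}{\mathrm dt}\log H=\tau+\frac{2\tau}\pi J(t),\qquad
J(t)=\frac{\Delta(t)}t\int_0^\infty\frac{s^2\,\mathrm ds}{D(s)(s^2+t^2)},
$$
where $\Delta(t)=|\mathrm e^{\mathrm i\alpha}-t^2|$. Direct differentiation verifies the identity
$$
\frac\partial{\partial t}\,\frac{\Delta s^2}{tD(s^2+t^2)}-\frac\partial{\partial s}\,\frac{sD}{\Delta(s^2+t^2)}=-\frac{s^2+t^{-2}}{\Delta D},
$$
in which $D=D(s)$ and $\Delta=\Delta(t)$ are factors. Integrating over $s$ gives $J'=(2E-K-K/t^2)/\Delta$. Hence
$$
\frac{\mathrm d^2}{\mathrm dt^2}\log H=\frac{2(n-m-N/t^2)}{\Delta(t)} .
$$
Continuing to $z=-\tau^2s^2$, we get $\mathrm d^2\log H/\mathrm ds^2=-2(n-m+N/s^2)/D(s)$. The function $\log(H/(C_{nm}|z|^N))$ is even in $s$ and vanishes at $0$, so it equals $-U(s)$. Corollary 2.3 supplies the sign. $\square$

On the diagonal the equation for $k$ is $K=2E$. This is the same equation that governs best rational approximation of $\mathrm e^{-x}$ on $[0,\infty)$ [9]. It gives $k\approx0.908909$ and $K\approx2.321050$. For fixed real $x\ne0$ we have $U(|x|/\tau)\to0$, so
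$$
\cos x-r_{2n,2n}(x)\sim\frac{(-1)^{n+1}}2\Bigl(\frac{\kappa x}{2n+1}\Bigr)^{4n+2},\qquad
\kappa=\frac{\mathrm eK\sqrt{kk'}}\pi\approx1.23639 . \tag{7.4}
$$

Theorem 7.2 also determines how far from the origin the diagonal approximants can be used. The modulus of the main term in (7.2) is $\frac12\mathrm e^{N\chi(|x|/\tau)}$, where
$$
\chi(s)=2+\log(kk's^2)-U(s)/N
$$
does not depend on $n$. Using $K=2E$ we find $\chi'(s)=2\int_s^\infty u^{-2}D(u)^{-1}\mathrm du>0$. For $s<1$, expansion of $1/D$ in Legendre polynomials $P_l$ gives
$$
\frac{U(s)}N=\sum_{l\ge1}\frac{P_l(2k^2-1)}{l(2l-1)}\,s^{2l},
$$
from which the unique zero of $\chi$ is $s_*\approx0.7028$. Put $c_*=\pi s_*/K\approx0.951$. Since $c_*<\pi/2$, theorem 7.2 covers both sides of this threshold.

**Corollary 7.3.** The maximum of $|\cos x-r_{2n,2n}(x)|$ over real $x$ with $|x|\le c(2n+1)$ tends to zero geometrically if $c<c_*$, and to infinity if $c>c_*$.

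For the Taylor polynomial with the same order of contact, the corresponding constant is $2/\mathrm e\approx0.736$.

## 8. Numerical examples

Table 1 compares the main term of (7.2) with the three approximants whose coefficients are listed in [11]. It shows the leading Taylor coefficient of the error, and the error at $x=2n$, which is near the edge of the interval in corollary 7.3.

**Table 1.** Error $\cos x-r_{2n,2n}(x)$ and its estimate from (7.2).

| Approximant | Leading coefficient | Estimate | Ratio | Error at $x=2n$ | Estimate | Ratio |
|---|---|---|---|---|---|---|
| $[2,2]$ | 2.08 e−3 | 2.45 e−3 | 0.85 | 0.0839 | 0.0972 | 0.86 |
| $[4,4]$ | −3.87 e−7 | −4.27 e−7 | 0.91 | −0.131 | −0.142 | 0.92 |
| $[8,8]$ | −1.44 e−16 | −1.52 e−16 | 0.95 | −0.206 | −0.213 | 0.97 |

The estimate is within 6% for the $[8,8]$ approximant, both at the origin and where the approximant has lost almost all its accuracy. The ratios suggest that the relative error in (7.2) is of order $1/N$, although we have proved only $O(N^{-1/12})$.

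Unlike the exponential, whose Padé error has a classical closed form [7], the cosine needs the solution of (2.1) for each pair of degrees. Once that is found, (7.1) and corollary 7.1 give truncation error bounds without the coefficients of the approximant being computed.
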